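# A Short Proof That Neural Operators Can Play Dynamic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez, Ekren, Kratsios and Yang showed that the follower's best response in a dynamic Stackelberg game can be approximated by an attention-based neural operator, uniformly on compact sets of leader controls. Their proof passes through random projections into a Wasserstein space, an inversion of the softmax, and a universal approximation theorem for neural networks. We give a half-page proof that uses only compactness and the expansion of a square. The hidden layer separates inputs whose responses are far apart, and the softmax does all the approximating. The argument works for every continuous best response, every orthonormal basis and every continuous non-constant activation, with one hidden layer.

## 1. Introduction

In a Stackelberg game a leader commits to a strategy $u^0$, and a follower replies with a strategy $u^1$. In the dynamic stochastic version, the strategies are adapted processes that steer a common state

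$$dX_t=f(X_t,u^0_t,u^1_t)\,dt+\sigma(X_t,u^0_t,u^1_t)\,dW_t. \tag{1}$$

To choose well, the leader needs the follower's best-response map $u^0\mapsto U^\star(u^0)$. This is a non-linear operator between spaces of stochastic processes, and it rarely has a closed form.

The main theorem of Alvarez, Ekren, Kratsios and Yang (2024, Theorem 7), henceforth [AEKY], says that *attentional neural operators* approximate $U^\star$ uniformly on compact sets. This paper gives a short proof of that theorem under weaker hypotheses (Theorem 1). The same proof gives their universal approximation theorem (Theorem 4). We also derive versions of their two companion results, on approximate equilibria (Theorem 2) and on rates (Theorem 3).

The technical point is the order of the construction. The usual approach first builds a finite-dimensional function and then asks a network to imitate it. We choose the hidden layer first, asking only that it separate certain pairs of inputs. We then average the target with Gaussian weights *in the coordinates that this layer produces*. The architecture computes these weights exactly, so no network has to approximate anything.

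**Organization of Paper.**

1. Sections 2 and 3 cover earlier work and the setting.
2. Section 4 states the results.
3. Section 5 outlines the argument and compares it with earlier ones.

Appendix A explains two points where the printed definitions of [AEKY] need care. The proofs are in Appendix B, and **Appendix B.1 alone is the complete proof of the main theorem**. Statement numbers and comments on [AEKY] refer to the arXiv version of November 2024.

## 2. Related Literature

**Neural Operators.** Universal approximation of operators goes back to Chen and Chen (1995). General encoder–decoder results are due to Kovachki et al. (2023), Schwab et al. (2023), Gödeke and Fernsel (2025), Oliveira and Pestov (2026), and Liu and Shen (2026). In this approach one reduces the operator to a map between Euclidean spaces. One then applies a density theorem for networks, such as those of Leshno et al. (1993) or Kidger and Lyons (2020).

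**Softmax as a Kernel Average.** Normalized kernel averages are due to Nadaraya (1964) and Watson (1964), and Benaïm (1994) proved universality of normalized Gaussian units. It is well known that normalized Gaussian weights are a softmax of affine scores. The works closest to ours are Liu et al. (2025, Section 4) and Shi and Liao (2026, Lemma 1), which use such weights for approximation by attention on Euclidean domains. Kratsios, Limmer et al. (2026, Proposition C.10) treat Euclidean inputs and outputs in a normed space, with ReLU scores. Steps 2 and 3 of our proof are this known kernel argument, which we prove in full.

**Separating Features.** Passing from separation of points to a finite family by compactness is familiar from the Stone–Weierstrass theorem. Cuchiero et al. (2023) use that theorem for networks with functional inputs. Kratsios and Bilokopytov (2020) show that injective feature maps preserve universality. Our contribution is to let the network's own hidden layer be the separating map in the kernel argument. This removes both the dimension reduction and the network approximation.

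## Notation

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for norms of processes. The componentwise action of $\rho:\mathbb R\to\mathbb R$ on a vector $x$ is $\rho\bullet x$. For $w\in\mathbb R^N$, we set $\operatorname{softmax}(w)_n=e^{w_n}/\sum_{k}e^{w_k}$.

## 3. Preliminaries

### 3.1 Predictable Processes

Let $W$ be a finite-dimensional Brownian motion on $[0,T]$ with its augmented filtration. For $i=0,1$, let $\mathcal U_i$ be the separable Hilbert space of square-integrable predictable $\mathbb R^{d_i}$-valued processes, with

$$\langle u,v\rangle=\mathbb E\int_0^T u_t^\top v_t\,dt.$$

These are the spaces $\mathcal H^2_T$ of [AEKY]. Adapted controls are identified with their predictable versions.

Fix **any** orthonormal bases $(s_i)_{i\ge1}$ of $\mathcal U_0$ and $(e_q)_{q\ge1}$ of $\mathcal U_1$. Put

$$\mathcal E_d(u)=(\langle u,s_i\rangle)_{i=1}^d,\qquad p_d(u)=\sum_{i=1}^d\langle u,s_i\rangle s_i.$$

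Definition 6 of [AEKY] likewise starts from an arbitrary orthonormal basis. The particular Haar–Hermite family chosen afterwards there is not complete; see Appendix A.

### 3.2 The Dynamic Stackelberg Game

The state solves (1) from a fixed deterministic $X_0$. The leader ($i=0$) and the follower ($i=1$) minimize

$$J_i(u^0,u^1)=\mathbb E\Big[\int_0^T L_i(X_t,u^0_t,u^1_t)\,dt+g_i(X_T)\Big].$$

The leader chooses from a non-empty compact set $\mathcal K_0\subset\mathcal U_0$, and the follower from $\mathcal U_1$.

**Assumption 1 (Lipschitz Data).** The functions $f,\sigma,L_0,L_1,g_0,g_1$ are $\kappa$-Lipschitz in each of their arguments.

Under this assumption (1) has a unique square-integrable solution and the costs are finite.

**Assumption 2 (Continuous Best Response).** There is a continuous map $U^\star:\mathcal K_0\to\mathcal U_1$ with $J_1(u,U^\star(u))\le J_1(u,v)$ for all $u\in\mathcal K_0$ and $v\in\mathcal U_1$.

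These are Assumptions 2 and 4 of [AEKY], with Hölder continuity of $U^\star$ weakened to continuity.

### 3.3 Neural Operators

Fix a continuous non-constant activation $\rho:\mathbb R\to\mathbb R$. This covers both families in [AEKY]. Their standard activations (Example 6) are continuous and non-affine. Their trainable activation $\sigma_\alpha$ (Example 7) is the identity when $\alpha=1$.

**Definition (Attentional Neural Operator; [AEKY, Definition 6]).** An attentional neural operator with encoding dimension $d$ is a map $\hat U:\mathcal U_0\to\mathcal U_1$ of the form

$$\hat U(u)=\sum_{n=1}^N\operatorname{softmax}\big(h(\mathcal E_d(u))\big)_n\sum_{q=1}^Q\mathcal V_{n,q}(\mathcal E_d(u))\,V^{(n,q)}.$$

Here $h:\mathbb R^d\to\mathbb R^N$ and $\mathcal V:\mathbb R^d\to\mathbb R^{N\times Q}$ are multilayer perceptrons (MLPs) with activation $\rho$, and each $V^{(n,q)}$ is a basis element of $\mathcal U_1$.

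We need only a special case. Let $h$ have one hidden layer of $m$ neurons, let $\mathcal V$ be constant (all its weight matrices vanish), and let $V^{(n,q)}=e_q$. This gives the *shallow* operators

$$\hat U(u)=\sum_{n=1}^N\operatorname{softmax}\big(A\Phi(u)+c\big)_n\,y_n,\qquad \Phi(u)=\rho\bullet\big(B\,\mathcal E_d(u)+b\big)\in\mathbb R^m. \tag{2}$$

The matrices $A,B$, the vectors $b,c$, and the values $y_n\in\operatorname{span}\{e_1,\dots,e_Q\}$ are arbitrary.

As usual, an MLP here begins with an affine map. The recursion printed in [AEKY, (11)] omits the first matrix $B$. The remark in Appendix B.1 covers that reading for every non-periodic $\rho$. For periodic $\rho$, the theorem is false without $B$ (Appendix A).

## 4. Main Results

The first result contains [AEKY, Theorem 7].

**Theorem 1 (Approximation of the Best Response).** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a shallow attentional neural operator $\hat U:\mathcal U_0\to\mathcal U_1$ with*

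$$\sup_{u\in\mathcal K_0}\|U^\star(u)-\hat U(u)\|\le\varepsilon. \tag{3}$$

The rest of this section gives consequences of the theorem and of its proof.

### 4.1 The Leader's Objective and Approximate Equilibria

Appending zero columns to $B$ does not change (2). So the encoding dimension in Theorem 1 can be taken as large as we like, and operators as in the next statement exist.

**Theorem 2 (Approximate Equilibria).** *Let Assumptions 1 and 2 hold, and let $\theta>0$. There are $\varepsilon>0$ and $d_*$ such that every attentional neural operator satisfying (3), with encoding dimension $d\ge d_*$, has the following properties.*

*(i) The leader's cost is approximated uniformly:*

$$\sup_{u\in\mathcal K_0}\big|J_0(u,U^\star(u))-J_0\big(p_d(u),\hat U(p_d(u))\big)\big|<\theta.$$

*(ii) The function $J_0(\cdot,\hat U(\cdot))$ has a minimizer $\hat u$ on $p_d(\mathcal K_0)$. For all $u\in\mathcal K_0$ and $v\in\mathcal U_1$,*

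$$J_1(u,\hat U(u))\le J_1(u,v)+\theta,\qquad J_0(\hat u,\hat U(\hat u))\le J_0(u,\hat U(u))+\theta.$$

This corresponds to [AEKY, Theorem 8], which also asserts that $\hat u\in\mathcal K_0$. That holds if $p_d(\mathcal K_0)\subseteq\mathcal K_0$. It cannot hold in general, because $\mathcal K_0$ may consist of one process with infinitely many non-zero coefficients.

### 4.2 Rates for Perturbations of an Ansatz

**Theorem 3 (Rates).** *In the setting of Theorem 1, suppose that $\rho$ has a non-zero derivative at some point. Suppose also that there are $L,C,r>0$, $\gamma\in(0,1]$ and $\bar u\in\mathcal U_0$ such that, for all $u,v\in\mathcal K_0$ and $i\ge1$,*

$$\|U^\star(u)-U^\star(v)\|\le L\|u-v\|^\gamma,\qquad |\langle u-\bar u,s_i\rangle|\le Ce^{-ri},\qquad |\langle U^\star(u),e_i\rangle|\le Ce^{-ri}.$$

*Write $\ell=\ln(1/\varepsilon)$. As $\varepsilon\to0$, the bound (3) is achieved by a shallow operator with*

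$$m=d=\frac{\ell}{r\gamma}+O(1),\qquad Q=\frac{\ell}{r}+O(1),\qquad \ln N\le\frac{\ell^2}{r\gamma^2}+O(\ell).$$

*If $\mathcal K_0$ is also a $1$-Lipschitz image of the unit ball of $\mathbb R^k$, one can take $N=O(\varepsilon^{-k/\gamma})$.*

This is the counterpart of [AEKY, Theorem 11]. Their printed hypothesis concerns the coefficients of $U^\star(u-\bar u)$. Their proof uses those of $U^\star(u)$, as we do. The orders of $Q$ and $\ln N$ agree with their Table 1, while the depth drops to one hidden layer and no special activation is needed. Our $m$ counts hidden neurons only. Their definition of width also counts output layers, and we do not claim their width bound in that sense.

## 5. Overview of Proof

Theorem 1 uses nothing about the game except the continuity of $U^\star$. It is the case $F=U^\star$ of the following result, which contains [AEKY, Theorem 12].

**Theorem 4 (Universal Approximation).** *Let $\mathcal K\subset\mathcal U_0$ be non-empty and compact, let $F:\mathcal K\to\mathcal U_1$ be continuous, and let $\varepsilon>0$. There is a shallow attentional neural operator $\hat F$ with $\|F(u)-\hat F(u)\|\le\varepsilon$ for all $u\in\mathcal K$.*

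The pairs of inputs on which $F$ differs by at least $\varepsilon/3$ form a compact set. Finitely many neurons therefore separate all these pairs by a fixed margin, and we take them as the hidden layer $\Phi$. We then average finitely many values of $F$, with Gaussian weights in the distance $|\Phi(u)-\Phi(v)|$. Because of the margin, values far from $F(u)$ receive exponentially small weight.

The proof in [AEKY] runs as follows.

1. It truncates the input and discretizes the domain and the image.
2. It builds simplex-valued weights from the random projections of Bruè et al. (2021), using doubling estimates and an argument of Acciaio et al. (2024).
3. It moves the weights into the interior of the simplex and inverts the softmax.
4. It approximates the resulting scores by a universal approximation theorem for MLPs.

For continuous targets it also uses Lipschitz approximation and extension theorems. Of all this we keep only the choice of a finite net and of approximate values on it.

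The literature in Section 2 suggests two shorter routes. One can set $N=1$ and use an encoder–decoder theorem, but this still rests on a density theorem for MLPs. Or one can use the Euclidean softmax results. That requires first replacing $F$ by a function of finitely many coordinates, and then reproducing the scores with the given activation. Step 1 below replaces both tasks by a single finite subcover. In particular, $F$ is never extended beyond $\mathcal K$, and no input truncation error or network error has to be estimated.

## 6. Conclusion

The softmax in the attentional decoder is enough to make the architecture universal. The encoder and the hidden layer only need to tell controls apart. This is why the result holds for every basis, and even for the identity activation.

## Appendix A. Counterexamples

Both examples use a scalar game with $L_1=|u^1-u^0|$ and all other data zero. Assumptions 1 and 2 hold, and the unique best response is $U^\star(u)=u$.

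**The basis must be complete.** Every member of the family in [AEKY, (2)] is a predictable process $\psi(t)\xi(\omega)$, where $\psi$ is a Haar wavelet of mean zero. The process $v_t=W_{T/2}\mathbf 1_{(T/2,T]}(t)$ is orthogonal to all such processes:

- If $\psi$ is supported in one half of $[0,T]$, then $v$ is constant in time there and $\int\psi=0$.
- Otherwise $\psi$ is the coarsest wavelet. Predictability then makes $\xi$ deterministic, and $\mathbb Ev_t=0$.

It is orthogonal to constant processes too. On $\mathcal K_0=\{v\}$, any operator decoding into this family therefore has error at least $\|v\|=T/2$. So the theorem must be read with a complete basis, as [AEKY, Definition 6] requires.

**Periodic activations need a first weight matrix.** Let $\rho$ have period $p>0$. For instance, [AEKY, Example 6] allows $\rho=\sin$. If the first layer of each MLP is $x\mapsto\rho\bullet(x+b)$, then both MLPs are $p$-periodic in each coordinate. Hence $\hat U(0)=\hat U(ps_1)$, and the error on $\mathcal K_0=\{0,ps_1\}$ is at least $p/2$.

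## Appendix B. Proofs

### B.1 Proof of Theorems 1 and 4

**Step 1 – Separation.** Call $\varphi(u)=\rho(a\langle u,s_i\rangle+b)$, with $a,b\in\mathbb R$ and $i\ge1$, a *neuron*. Neurons are continuous, and they separate points. Indeed, if $u\ne v$ then $\langle u,s_i\rangle\ne\langle v,s_i\rangle$ for some $i$, and an affine map sends these two numbers to points where $\rho$ takes different values.

The open sets $\{(u,v):\varphi(u)\ne\varphi(v)\}$ therefore cover the compact set

$$Z=\{(u,v)\in\mathcal K\times\mathcal K:\ \|F(u)-F(v)\|\ge\varepsilon/3\}.$$

Take a finite subcover and collect its neurons into $\Phi=(\varphi_1,\dots,\varphi_m)$. This is a hidden layer as in (2), with $d$ the largest basis index used. The continuous function $|\Phi(u)-\Phi(v)|$ is positive on $Z$, so there is $\delta>0$ with

$$|\Phi(u)-\Phi(v)|\ge2\delta\qquad\text{for all }(u,v)\in Z. \tag{4}$$

If $Z$ is empty, any neuron and any $\delta>0$ will do.

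**Step 2 – The operator.** Since $\Phi(\mathcal K)$ is compact, there are $u_1,\dots,u_N\in\mathcal K$ such that every point of $\Phi(\mathcal K)$ lies within $\delta$ of some $z_n=\Phi(u_n)$. Choose finite linear combinations $y_n$ of the $e_q$ with $\|y_n-F(u_n)\|\le\varepsilon/3$. For $\beta>0$ set

$$\hat F(u)=\sum_{n=1}^N w_n(u)\,y_n,\qquad w_n(u)=\frac{e^{-\beta|\Phi(u)-z_n|^2}}{\sum_{k=1}^N e^{-\beta|\Phi(u)-z_k|^2}}.$$

When the squares are expanded, the factor $e^{-\beta|\Phi(u)|^2}$ cancels. Thus $w(u)=\operatorname{softmax}(A\Phi(u)+c)$, where $A$ has rows $2\beta z_n^\top$ and $c_n=-\beta|z_n|^2$. So $\hat F$ has exactly the form (2).

**Step 3 – The error.** Fix $u\in\mathcal K$. By the choice of the $z_k$, the denominator of $w_n(u)$ is at least $e^{-\beta\delta^2}$. If $(u,u_n)\in Z$, then (4) gives $w_n(u)\le e^{-3\beta\delta^2}$. For every other $n$ we have $\|F(u)-F(u_n)\|<\varepsilon/3$. The weights are positive and sum to one, so

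$$\|F(u)-\hat F(u)\|\le\frac\varepsilon3+\sum_{n=1}^N w_n(u)\,\|F(u)-F(u_n)\|\le\frac{2\varepsilon}3+Ne^{-3\beta\delta^2}\operatorname{diam}F(\mathcal K).$$

Neither $N$ nor $\delta$ depends on $u$ or $\beta$, so the last term is at most $\varepsilon/3$ for large $\beta$. This proves Theorem 4. Taking $\mathcal K=\mathcal K_0$ and $F=U^\star$ proves Theorem 1. ∎

**Remark (Omitting $B$).** If $\rho$ is not periodic, the neurons with $a=1$ already separate points, because $\rho(x+b)=\rho(x'+b)$ for all $b$ would make $x-x'$ a period. Let the encoder list the basis element of each chosen neuron, with repetitions if necessary. The score network is then $x\mapsto A(\rho\bullet(x+b))+c$, which is [AEKY, (11)] with depth one.

If $\rho$ is injective on a half-line, as ReLU and the identity are, no repetitions are needed. Fix one $b$ that moves all the numbers $\langle u,s_i\rangle$, $u\in\mathcal K$, into that half-line. Run Step 1 with the neurons $\rho(\langle u,s_i\rangle+b)$, and enlarge the subcover to $i=1,\dots,d$.

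### B.2 Proof of Theorem 2

We first prove the standard Lipschitz bound on the costs. Let $X$ and $X'$ be the states under $(u^0,u^1)$ and $(v^0,v^1)$. Put $\Delta=\|u^0-v^0\|+\|u^1-v^1\|$ and $G(t)=\mathbb E|X_t-X'_t|^2$. The Cauchy–Schwarz inequality and Itô's isometry give

$$G(t)\le M\Big(\Delta^2+\int_0^tG(s)\,ds\Big),\qquad M=6\kappa^2(T+1).$$

By Grönwall's inequality, $G(t)\le Me^{MT}\Delta^2$. Hence, for some $\Lambda>0$ depending only on $\kappa$ and $T$,

$$|J_i(u^0,u^1)-J_i(v^0,v^1)|\le\kappa(T+1)\sup_{t\le T}G(t)^{1/2}+\kappa\sqrt T\,\Delta\le\Lambda\Delta. \tag{5}$$

Set $\varepsilon=\theta/(3\Lambda)$. The continuous functions $\|u-p_d(u)\|$ decrease to zero as $d\to\infty$. By Dini's theorem there is $d_*$ such that they are at most $\varepsilon$ on $\mathcal K_0$ for all $d\ge d_*$.

Let $\hat U$ be as in the statement. Since $\mathcal E_d\circ p_d=\mathcal E_d$, we have $\hat U\circ p_d=\hat U$. By (3) and (5), the supremum in (i) is at most $2\Lambda\varepsilon<\theta$.

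For (ii), the minimizer exists because $J_0(\cdot,\hat U(\cdot))$ is continuous and $p_d(\mathcal K_0)$ is compact. For $u\in\mathcal K_0$ and $v\in\mathcal U_1$, (5) gives

$$J_1(u,\hat U(u))\le J_1(u,U^\star(u))+\Lambda\varepsilon\le J_1(u,v)+\theta,$$

$$J_0(\hat u,\hat U(\hat u))\le J_0(p_d(u),\hat U(u))\le J_0(u,\hat U(u))+\theta.\qquad∎$$

### B.3 Proof of Theorem 3

We make explicit choices of $\Phi$, $\delta$, $u_n$ and $y_n$ in Appendix B.1, with $F=U^\star$. Put

$$\eta=\Big(\frac{\varepsilon}{3L}\Big)^{1/\gamma},\qquad \tau_j=\Big(\sum_{i>j}C^2e^{-2ri}\Big)^{1/2}=\frac{Ce^{-rj}}{\sqrt{e^{2r}-1}}.$$

Let $d$ and $Q$ be the least positive integers with $\tau_d\le\eta/8$ and $\tau_Q\le\varepsilon/3$. They have the stated sizes.

Choose $t_0$ with $\rho'(t_0)\ne0$. For $a>0$, set

$$\Phi(u)=\big(\rho(t_0+a\langle u-\bar u,s_i\rangle)\big)_{i=1}^d,\qquad \lambda=a\rho'(t_0),\qquad \delta=|\lambda|\eta/4.$$

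Since $\mathcal K_0$ is bounded, differentiability at $t_0$ lets us fix $a$ so small that

$$\big|\lambda^{-1}(\Phi(u)-\Phi(v))-\mathcal E_d(u-v)\big|\le\eta/8\qquad\text{for all }u,v\in\mathcal K_0. \tag{6}$$

If $|\Phi(u)-\Phi(v)|<2\delta$, then

$$\|u-v\|\le|\mathcal E_d(u-v)|+2\tau_d<\frac\eta2+\frac\eta8+\frac\eta4<\eta,$$

and so $\|U^\star(u)-U^\star(v)\|<\varepsilon/3$. This proves (4).

Choose $u_n\in\mathcal K_0$ so that the points $\mathcal E_d(u_n)$ form an $\eta/8$-net of $\mathcal E_d(\mathcal K_0)$. By (6), the points $\Phi(u_n)$ form a $\delta$-net of $\Phi(\mathcal K_0)$. Let $y_n$ be the projection of $U^\star(u_n)$ onto $\operatorname{span}\{e_1,\dots,e_Q\}$, so that $\|y_n-U^\star(u_n)\|\le\varepsilon/3$. Steps 2 and 3 now give (3).

It remains to count the net. Any subset of a ball of radius $R$ in $\mathbb R^j$ contains a $t$-net with at most $(1+2R/t)^j$ points: take a maximal $t$-separated subset and compare volumes. The set $\mathcal E_d(\mathcal K_0)$ lies in a ball of radius $\tau_0$. So we can take $N\le(1+16\tau_0/\eta)^d$, which gives the bound on $\ln N$.

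If $\mathcal K_0$ is a $1$-Lipschitz image of the unit ball of $\mathbb R^k$, we may instead take the $u_n$ to be the images of an $\eta/8$-net of that ball. Then $N\le(1+16/\eta)^k=O(\varepsilon^{-k/\gamma})$. ∎
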